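# The 50% erasure channel simulates every finite-dimensional antidegradable channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel is antidegradable if its environment can reproduce its output. Every channel that can be simulated with the 50% erasure channel is antidegradable. We prove the converse in finite dimensions. For any antidegradable channel and any $\eta>0$, sufficiently many uses of the qubit 50% erasure channel simulate it exactly, apart from a heralded failure of probability $\eta$. The same holds for erasure probability $q>\frac12$ provided that $\eta>2000(q-\frac12)^{1/4}$. As a consequence, 50% erasure channels of unrestricted finite dimension achieve the quantum capacity with symmetric side channels. We also show that the result does not extend beyond two receivers. For each $m\ge3$, some $m$-extendible channel cannot be simulated to arbitrary accuracy with the erasure channel of transmission probability $1/m$.

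## 1. Introduction

An erasure channel loses its input with some probability and reports the loss to the receiver. Once that probability reaches one half, the environment is as well off as the receiver, and reliable quantum communication is impossible. This leaves open what else such a channel can do when it may be used any number of times.

**Definition 1.1** (Erasure channel). For $q\in[0,1]$, let $\mathcal E_q(\rho)=(1-q)\rho+q\operatorname{tr}(\rho)|e\rangle\langle e|$, where the flag $|e\rangle$ is orthogonal to the input space. We write $\mathcal E_q^{(d)}$ to specify the input dimension $d\ge2$.

No encoding or decoding can make $\mathcal E_{1/2}$ imitate a channel that is not antidegradable. Our main result, Thm. 3.6, says that this is the only restriction on finite-dimensional targets if we allow an arbitrarily small failure probability and arbitrarily many uses. Thus the qubit 50% erasure channel is a greatest element of the antidegradable channels in the simulation preorder.

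The paper is organized in the following way. Sec. 2 reviews earlier work and explains why the usual codes fail. Sec. 3 fixes definitions and states the main theorem. Sec. 4 contains the central construction. In Sec. 5, we prove the theorem and apply it to side-channel capacities. In Sec. 6, we show that its analog for three or more receivers is false. Sec. 7 lists open problems, and Sec. 8 proves an auxiliary encoding lemma.

## 2. Motivation and history

Hastings [1] proposed comparing zero-capacity channels by simulation. He conjectured that an erasure channel with $q\ge\frac12$ cannot simulate a better one, and proved this for $q=1-1/m$. Alhejji [2] related exact simulation to probabilistic error correction. He proved the conjecture for deterministic codes, a class containing the stabilizer codes.

The full conjecture was proved independently by Alhejji, Lordi, Baraskar, Shlosberg and Knill [3] and by Ahmed and Smith [4]. Both proofs use orthonormal representations of Kneser graphs. Castro-Landolt, Ahmed and Smith [5] then found the optimal entanglement fidelity of zero-capacity erasure channels. These works settle particular targets or figures of merit. We determine the entire set of targets that $\mathcal E_{1/2}$ can simulate.

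A second motivation comes from side channels. Smith, Smolin and Winter [6] introduced the quantum capacity assisted by arbitrary symmetric channels. Smith and Yard [7] showed that the 50% erasure channel already suffices for superactivation, and Brandão and Oppenheim [8] studied both kinds of assistance. Cor. 5.1 shows that they give the same capacity when the dimension of the side channel is unrestricted.

The following example contains the whole difficulty.

**Example 2.1.** A sender has two quantum messages, and the receiver is to obtain one of them, chosen uniformly at random. This channel is antidegradable, since the environment gets the other message. Suppose we use $\mathcal E_{1/2}$ with a code that is deterministic for each message: every set of surviving carriers either recovers that message with certainty or has no chance of recovering it. The sets that recover a given message form an increasing, intersecting family, which has probability at most $\frac12$. By the Harris–Kleitman inequality [9], both messages are lost with probability at least $\frac14$, however long the code is.

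There is a related classical obstruction: erasure channels do not suffice for one-way secure computation of general randomized functions [10]. We avoid the bound in Ex. 2.1 by deciding which message arrives with measurements that commute for disjoint sets of carriers, but need not commute for overlapping sets.

Our construction uses a determinantal kernel of the kind introduced by Hua [11]. The auxiliary Lem. 3.5 is a form of quantum secret sharing for general access structures [12]. Its proof hides a system among many copies, an idea we take from port-based teleportation [13] and convex splitting [14].

## 3. Preliminaries

Hilbert spaces are finite-dimensional, except for one limiting argument in Sec. 6. An algebra is a unital $*$-subalgebra of some $\mathcal B(\mathcal H)$. The adjoint of a channel $\mathcal T$ is $\mathcal T^*$.

**Definition 3.1** (Simulation [1, 2]). A channel $\mathcal N$ is *exactly simulable* with $\mathcal M$ if $\mathcal N=\mathcal R\circ\mathcal M^{\otimes n}\circ\mathcal T$ for some $n$ and some channels $\mathcal T,\mathcal R$. It is *asymptotically faithfully simulable* with $\mathcal M$ if it is a diamond-norm limit of exactly simulable channels.

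**Definition 3.2** (Extendibility). A channel $\mathcal N$ is *$m$-extendible* if there is a channel with $m$ outputs, each of whose marginals is $\mathcal N$.

A channel is antidegradable if and only if it is 2-extendible [15]. The property of being $m$-extendible is preserved by tensor products, preprocessing, postprocessing and limits. The channel $\mathcal E_{1-1/m}$ has this property, and so does everything it simulates.

The input dimension of the resource matters little. The next lemma uses a familiar single-excitation code; compare [5].

**Lemma 3.3.** If $q<q'\le1$, then $\mathcal E_{q'}^{(d)}$ is exactly simulable with $\mathcal E_q^{(2)}$ for every $d$.

*Proof.* Use $d$ blocks of $\ell$ qubits. Encode $|j\rangle$ as the uniform superposition of single excitations in block $j$, with all other blocks in the zero state. Choose $p\in(1-q',1-q)$ and let $s=\lceil p\ell\rceil$. With probability tending to one as $\ell\to\infty$, every block has at least $s$ survivors. In that event, keep exactly $s$ from each block. The kept qubits hold an isometric image of the input with probability $s/\ell$, and the orthogonal all-zero state otherwise. For large $\ell$, this simulates erasure with probability below $q'$. Additional erasure gives $q'$ exactly. ∎

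**Definition 3.4** (Probabilistic recovery). Let $\mathcal T$ be a channel, $\mathcal A$ an algebra on its input, and $\mathcal A'$ an algebra on its output. We say that $\mathcal A$ is *recoverable from $\mathcal A'$ with probability $t$* if there is a completely positive map $\Lambda:\mathcal A\to\mathcal A'$ with $\Lambda(\mathbb 1)\le\mathbb 1$ and $\mathcal T^*(\Lambda(O))=tO$ for all $O\in\mathcal A$.

Such probabilities multiply under composition and can always be lowered. Recovery from a set of carriers means recovery from the algebra of all operators on those carriers.

**Lemma 3.5** (Encoding lemma). Let $S_1,\dots,S_N\subseteq[n]$ be nonempty. Let $\mathcal A_1,\dots,\mathcal A_N\subseteq\mathcal B(\mathcal H)$ be algebras such that $\mathcal A_i$ and $\mathcal A_j$ commute whenever $S_i\cap S_j=\emptyset$. For every $t\in(0,1)$, there is a channel from $\mathcal H$ to $n$ finite-dimensional carriers such that each $\mathcal A_j$ is recoverable from the carriers in $S_j$ with probability $t$.

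The proof is in Sec. 8. We can now state the main result.

**Theorem 3.6.** Let $\mathcal N$ be a finite-dimensional antidegradable channel. If $q\ge\frac12$ and
$$2000\,(q-\tfrac12)^{1/4}<\eta\le1,$$
then $\mathcal E_\eta\circ\mathcal N$ is exactly simulable with $\mathcal E_q^{(d)}$ for every $d\ge2$. In particular, a finite-dimensional channel is asymptotically faithfully simulable with $\mathcal E_{1/2}^{(d)}$ if and only if it is antidegradable.

## 4. Two orthogonal representations that commute along edges

In this section, we construct the measurements that decide which message a receiver gets. The projectors $P_x$ and $Q_x$ will signal that receiver $x$ has the first and the second message, respectively. Adjacent vertices will represent receivers with disjoint sets of carriers.

**Proposition 4.1.** Let $0<\epsilon\le600^{-4}$ and $r=1-\epsilon$. Let $G$ be a finite graph without isolated vertices. Suppose its vertices are real unit vectors and that $\langle x,y\rangle=-r$ whenever $x\sim y$. Then there are projectors $P_x,Q_x$ on a finite-dimensional space $\mathcal F$ and a unit vector $\psi\in\mathcal F$ with the following properties.

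1. If $x\sim y$, then $P_xP_y=0$, $Q_xQ_y=0$ and $P_yQ_x=Q_xP_y$.
2. For every $x$, the operator $E_x=P_x+(\mathbb 1-P_x)Q_x(\mathbb 1-P_x)$ satisfies $\langle\psi,E_x\psi\rangle\ge1-1201\epsilon^{1/4}$.

The bound does not depend on the size of $G$ or the dimension of its vertices. This uniformity is essential, because we will use arbitrarily large Kneser graphs.

We obtain the projectors from a Gram matrix indexed by ordered edges. For ordered edges $\alpha=(x,y)$ and $\alpha'=(x',y')$, define the entries of four matrices by
$$a=\langle x,x'\rangle,\qquad b=\langle y,y'\rangle,\qquad c=\langle x,y'\rangle,\qquad d=\langle y,x'\rangle .$$
**All products, quotients and functions of matrices indexed by ordered edges are entrywise.** A scalar stands for a constant matrix, and $\succeq$ is the positive semidefinite order. We use the Schur product theorem without further comment.

Write $\hat t=(t+r)/(1+r)$ and $\kappa=r/(1+r)$. Then $\hat a\succeq\kappa$ and $\hat b\succeq\kappa$. The entries $\hat a,\hat b,\hat c,\hat d$ vanish when $x\sim x'$, $y\sim y'$, $x\sim y'$, $y\sim x'$, respectively.

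We need a Gram matrix that vanishes where $\hat a\hat b=0$ and factors as $\nu(a)\mu(b)$ where $\hat c\hat d=0$. The first condition gives orthogonality and the second gives commutation. The overlap with $\psi$ will come from a large multiple of $\hat b$, which fails only to vanish where $\hat a=0$. We repair this in three steps.

### 4.1 Making room

Set $\tau=1+\epsilon$ and
$$\sigma(t)=\frac{\epsilon^2}{(\tau-t)^2}=\sum_{j\ge0}\sigma_jt^j,\qquad \sigma_j=\epsilon^2(j+1)\tau^{-j-2}.$$
Define
$$H=\frac{\epsilon^4}{\big[(\tau-a)(\tau-b)-(c+r)(d+r)\big]^2}.\tag{4.1}$$
Where $\hat c\hat d=0$, this equals $\sigma(a)\sigma(b)$. Let $X$ be the matrix with columns $x,y$, define $X'$ similarly, and let
$$\Sigma=\begin{pmatrix}\tau&-r\\-r&\tau\end{pmatrix}.$$

**Lemma 4.2.** The matrix $H$ is well defined and $H\succeq\sigma(a)/16\succeq0$. For every $w\in\mathbb R^2$,
$$\langle Xw,X'w\rangle\,H\preceq2\,(w^T\Sigma w)\,H.\tag{4.2}$$

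*Proof.* The eigenvalues of $\Sigma$ are $2$ and $2\epsilon$, and $X^TX=\Sigma-\epsilon\mathbb 1$. Hence $Y=X\Sigma^{-1/2}$ has norm below one. For each pair of ordered edges, let $g=Y^TY'$, an ordinary $2\times2$ matrix of norm below one. The bracket in Eq. 4.1 is $\det(\Sigma-X^TX')=4\epsilon\det(\mathbb 1-g)$.

Let $h_j$ be the trace of $g^{\otimes j}$ on the symmetric subspace of $(\mathbb R^2)^{\otimes j}$, and let $\Delta=\det g$. If $g$ has eigenvalues $z_1,z_2$, then $h_j=\sum_{i=0}^jz_1^iz_2^{j-i}$. Summing geometric series gives
$$H=\frac{\epsilon^2}{16}\det(\mathbb 1-g)^{-2}=\frac{\epsilon^2}{16}\sum_{l,j\ge0}(j+1)\,\Delta^lh_j.\tag{4.3}$$

As a matrix indexed by ordered edges, $\Delta$ is positive semidefinite by the Cauchy–Binet formula. Also, $h_j=\sum_\xi\langle Y^{\otimes j}\xi,Y'^{\otimes j}\xi\rangle$, where $\xi$ runs over any orthonormal basis of the symmetric subspace. Therefore
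$$h_j\succeq\langle Y\omega,Y'\omega\rangle^j\succeq0\tag{4.4}$$
for every unit vector $\omega\in\mathbb R^2$. Take $\omega=\Sigma^{1/2}(1,0)^T/\sqrt\tau$, so that $Y\omega=x/\sqrt\tau$. Keeping only $l=0$ in Eq. 4.3 yields $H\succeq\tau^2\sigma(a)/16$.

Next, $h_1h_j=h_{j+1}+\Delta h_{j-1}$ with $h_{-1}=0$. When the sum in Eq. 4.3 is multiplied by $h_1$, the coefficient of $\Delta^lh_j$ becomes at most $j+(j+2)$. Thus $h_1H\preceq2H$. Finally, Eq. 4.4 gives $\langle Xw,X'w\rangle\preceq(w^T\Sigma w)h_1$, which proves Eq. 4.2. ∎

Write $H(\alpha,\alpha')=\langle u_\alpha,u_{\alpha'}\rangle$. For a matrix $M$, define
$$\|M\|_H=\inf\{\|T\|:\ M(\alpha,\alpha')=\langle u_\alpha,Tu_{\alpha'}\rangle\text{ for all }\alpha,\alpha'\},$$
with value $\infty$ if no such operator $T$ exists. For symmetric $M$, the inequality $\|M\|_H\le s$ is equivalent to $-sH\preceq M\preceq sH$. Let $\|Z\|_{\rm mult}$ be the least constant such that $\|ZM\|_H\le\|Z\|_{\rm mult}\|M\|_H$ whenever $\|M\|_H<\infty$. This quantity is subadditive and submultiplicative.

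By Eq. 4.2, the assignment $u_\alpha\mapsto u_\alpha\otimes Xw$ extends to a linear map $V_w$ of norm at most $(2w^T\Sigma w)^{1/2}$. This bound is at most $2$ when $Xw$ is $x$ or $y$, and it equals $\sqrt{8\epsilon}$ when $Xw=x+y$. Multiplication by $\langle Xw,X'w'\rangle$ replaces $T$ by $V_w^*(T\otimes\mathbb 1)V_{w'}$. It follows that
$$\|a\|_{\rm mult},\|b\|_{\rm mult},\|c\|_{\rm mult},\|d\|_{\rm mult}\le4,$$
$$\|a+c\|_{\rm mult},\|a+d\|_{\rm mult},\|b+c\|_{\rm mult}\le6\sqrt\epsilon,\qquad\|b-a\|_{\rm mult}\le12\sqrt\epsilon.\tag{4.5}$$
The last bound uses $b-a=(b+c)-(a+c)$. The small constants in Eq. 4.5 are the reason for using $H$ in place of $\sigma(a)\sigma(b)$.

### 4.2 Correcting

Let $\delta=600\epsilon^{1/4}\le1$ and
$$\nu(t)=1-\delta+\delta\,\hat t\,\sigma(t),\qquad\mu(t)=\hat t\,\big(1-\delta+\delta\sigma(t)\big).$$
Both functions equal one at $t=1$.

**Lemma 4.3.** There is a real symmetric matrix $K$ such that

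1. $K=0$ wherever $\hat a\hat b=0$;
2. $K=\nu(a)\mu(b)$ wherever $\hat c\hat d=0$;
3. $K\succeq\kappa(1-\delta)^2$.

*Proof.* Start with
$$K_0=(1-\delta)\mu(b)+\delta(1-\delta)\,\hat a\hat b\,\sigma(a)+\delta^2\hat a\hat b\,H.$$
This matrix has property 2 and vanishes where $\hat b=0$. Since $\kappa^2\ge\frac15$,
$$K_0\succeq\kappa(1-\delta)^2+\tfrac15\delta^2H.\tag{4.6}$$
Where $\hat a=0$, it equals $(1-\delta)\mu(b)$. To cancel these entries, introduce
$$\phi(t)=4\sigma(-t)\,\frac{3\epsilon}{1+2\epsilon+t},$$
which satisfies $\phi(-r)=1$, and set
$$R=(1-\delta)\,\hat b\,\phi(a)\;\frac{(c+r)(d+r)}{(2r+a+c)(2r+a+d)}\;\Big(1-\delta+\frac{\delta\epsilon^2}{(2+a-b)^2}\Big).\tag{4.7}$$
The denominators do not vanish, because $|x+y|=\sqrt{2\epsilon}$ on every edge. Transposition exchanges $c$ and $d$, so $R$ is symmetric. It vanishes where $\hat b\hat c\hat d=0$. Where $a=-r$, the middle fraction is one and $2+a-b=\tau-b$, so $R=(1-\delta)\mu(b)$. Thus $K=K_0-R$ has properties 1 and 2.

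It remains to bound $R$. The Taylor coefficients $f_i$ of $3\epsilon/(1+2\epsilon+t)$ satisfy $\sum_i|f_i|\tau^i=3$. Since $\sigma_{j-i}\le\tau^i\sigma_j$, the $j$th coefficient of $\phi$ has absolute value at most $12\sigma_j$. The identity
$$(t+r)\phi(t)=12\epsilon\,\sigma(-t)-3\epsilon\,\phi(t)$$
bounds the $j$th coefficient of its left side by $48\epsilon\sigma_j$ in absolute value. Every power of $a$ is positive semidefinite, so Lem. 4.2 gives
$$\|\phi(a)\|_H\le192,\qquad\|(a+r)\phi(a)\|_H\le768\epsilon.$$
Now $(1+r)\hat b=(a+r)+(b-a)$. By Eq. 4.5,
$$\|\hat b\,\phi(a)\|_H\le768\epsilon+2304\sqrt\epsilon\le2400\sqrt\epsilon.$$

Geometric series and Eq. 4.5 show that the reciprocals of $2r+a+c$, $2r+a+d$ and $2+a-b$ have multiplier norm at most one. Hence the last two factors of Eq. 4.7 have multiplier norms at most $25$ and $1$. We conclude that
$$\|R\|_H\le60000\sqrt\epsilon\le\tfrac15\delta^2 .$$
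Together with Eq. 4.6, this proves property 3. ∎

### 4.3 Projecting

*Proof of Prop. 4.1.* By property 3, there are vectors $v_{xy}$ with Gram matrix $K$ and a unit vector $\psi$ such that
$$\langle\psi,v_{xy}\rangle^2=\kappa(1-\delta)^2$$
for every ordered edge. To obtain them, factor $K-\kappa(1-\delta)^2$ and add one coordinate. By property 2, each $v_{xy}$ is a unit vector. Let $\mathcal F$ be the complex span of these vectors and $\psi$.

Let $P_y$ project onto $\operatorname{span}\{v_{xy}:x\sim y\}$, and let $Q_x$ project onto $\operatorname{span}\{v_{xy}:y\sim x\}$. Property 1 gives $P_xP_y=Q_xQ_y=0$ for $x\sim y$.

Fix $x\sim y$. For any $x'\sim y$ and $y'\sim x$, property 2 gives
$$\langle v_{x'y},v_{xy'}\rangle=\nu(\langle x',x\rangle)\,\mu(\langle y,y'\rangle)=\mu(\langle y,y'\rangle)\,\langle v_{x'y},v_{xy}\rangle .$$
Therefore $P_yv_{xy'}=\mu(\langle y,y'\rangle)v_{xy}$. So the range of $Q_x$ is invariant under $P_y$, and the two projectors commute.

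Finally, $v_{yx}$ lies in the range of $P_x$. The vector $v_{xy}$ lies in the ranges of both $Q_x$ and $P_y$, and is therefore killed by $P_x$. The positive operator $E_x$ fixes these two orthonormal vectors. Thus
$$\langle\psi,E_x\psi\rangle\ge2\kappa(1-\delta)^2\ge1-\epsilon-2\delta\ge1-1201\epsilon^{1/4}.\qquad∎$$

## 5. Simulation of antidegradable channels

*Proof of Thm. 3.6.* By restricting the resource to a qubit subspace, we may take $d=2$. Choose a rational $\epsilon>0$ with $\epsilon\ge4(q-\frac12)$ and $1201\epsilon^{1/4}<\eta$. With $r$ and $\kappa$ as in Sec. 4,
$$\kappa<\tfrac12-\tfrac\epsilon4\le1-q.$$
Choose $q'$ with $\kappa<1-q'<1-q$, and $t<1$ with $t^2(1-1201\epsilon^{1/4})\ge1-\eta$. By Lem. 3.3, we may use $\mathcal E_{q'}$ with any input dimension. Choose $n$ so that $k=\kappa n$ is an integer and at least $k$ of $n$ carriers survive $\mathcal E_{q'}$ with probability at least $t$.

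For each $k$-set $S\subseteq[n]$, define the unit vector
$$x_S=\frac{1_S-\kappa1_{[n]}}{\sqrt{k(n-k)/n}}.$$
Disjoint sets have inner product $-k/(n-k)=-r$. Apply Prop. 4.1 to the Kneser graph of $k$-sets, and index the resulting operators by $S$.

Let $\mathcal K$ be the output space of $\mathcal N$. Let $\mathcal V$ be a channel into $\mathcal K\otimes\mathcal K$ whose two marginals are $\mathcal N$. On $\mathcal F\otimes\mathcal K\otimes\mathcal K$, let $\mathcal A_S$ be the algebra generated by
$$P_S\otimes O\otimes\mathbb 1\quad\text{and}\quad Q_S\otimes\mathbb 1\otimes O,\qquad O\in\mathcal B(\mathcal K).$$
Suppose $S$ and $T$ are disjoint. Generators of $\mathcal A_S$ and $\mathcal A_T$ of the same type have zero product, and generators of different types commute. So Lem. 3.5 applies. It gives an encoding $\mathcal T$ into $n$ carriers and recovery maps $\Lambda_S$ with probability $t$.

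The sender encodes $\rho$ as $\mathcal T\big(|\psi\rangle\langle\psi|\otimes\mathcal V(\rho)\big)$. If fewer than $k$ carriers survive, the receiver outputs the flag. Otherwise, the receiver selects a $k$-set $S$ of survivors and applies the operation with adjoint $\Lambda_S\circ\Theta_S$, where
$$\Theta_S(O)=P_S\otimes O\otimes\mathbb 1+(\mathbb 1-P_S)Q_S(\mathbb 1-P_S)\otimes\mathbb 1\otimes O.$$
The map $\Theta_S$ is completely positive, takes values in $\mathcal A_S$, and satisfies $\Theta_S(\mathbb 1)\le\mathbb 1$. If the operation fails, the receiver outputs the flag.

Both marginals of $\mathcal V$ are $\mathcal N$, so the successful branch for $S$ is exactly $t\langle\psi,E_S\psi\rangle\,\mathcal N$. Averaging over erasure patterns gives $\mathcal E_{\eta'}\circ\mathcal N$ with $\eta'\le\eta$. Additional erasure gives $\eta$ exactly.

For $q=\frac12$, we may let $\eta\to0$ and replace the flag by a fixed state. This proves that every antidegradable channel is asymptotically faithfully simulable. The converse was noted after Def. 3.2. ∎

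Let $\mathcal Q$ denote the quantum capacity, which is the regularized coherent information.

**Corollary 5.1.** For every finite-dimensional channel $\mathcal N$,
$$\sup_{\mathcal M}\mathcal Q(\mathcal N\otimes\mathcal M)=\sup_d\mathcal Q\big(\mathcal N\otimes\mathcal E^{(d)}_{1/2}\big),$$
where $\mathcal M$ ranges over finite-dimensional antidegradable channels. Both sides equal the symmetric-side-channel capacity of [6], which is the same supremum restricted to symmetric $\mathcal M$.

*Proof.* The channel $\mathcal E_{1/2}$ is symmetric, and symmetric channels are antidegradable. So it suffices to bound the left side by the right side. In fixed dimensions, $\mathcal Q$ is continuous in diamond norm [16]. Thm. 3.6 and data processing therefore give
$$\mathcal Q(\mathcal N\otimes\mathcal M)\le\sup_\ell\mathcal Q\big(\mathcal N\otimes(\mathcal E_{1/2}^{(2)})^{\otimes\ell}\big).$$

Let $\rho$ be an input to $s$ uses of $\mathcal N\otimes(\mathcal E^{(2)}_{1/2})^{\otimes\ell}$, with coherent information $I$. Send $\rho^{\otimes\ell}$ through $s\ell$ uses of $\mathcal N\otimes\mathcal E^{(2^\ell)}_{1/2}$, bundling the $\ell$ copies of each of the $s\ell$ qubits into one erasure channel. The coherent information is an average over erasure patterns, and for each pattern it is additive over the copies of $\rho$. It therefore equals $\ell I$. The rate is $I/s$ in both cases, which proves the claim. ∎

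In particular, if a finite-dimensional channel is superactivated by some finite-dimensional antidegradable channel, then it is superactivated by a 50% erasure channel of some finite dimension.

## 6. Three or more receivers

One might now expect $\mathcal E_{1-1/m}$ to simulate every $m$-extendible channel. Let $\mathcal O_m$ be the channel that takes $m$ qubits, picks $j\in[m]$ uniformly, and outputs $j$ together with the $j$th qubit. Distributing the qubits by a random cyclic shift shows that $\mathcal O_m$ is $m$-extendible.

**Theorem 6.1.** For $m\ge3$ and any $d$, the channel $\mathcal O_m$ is not asymptotically faithfully simulable with $\mathcal E^{(d)}_{1-1/m}$.

*Proof.* Suppose there are simulations with vanishing error. Give each carrier independently to one of $m^2$ parties, chosen uniformly. Any $m$ parties can jointly form the output of the resource channel and run the decoder.

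Use halves of $m$ Bell pairs as the input. Purify the state to a vector $\psi$, and dilate the decoder of each $m$-set $S$ using a separate ancilla. This gives projectors $P^1_S,\dots,P^m_S$ for the output label. They sum to the identity, and those belonging to disjoint sets commute.

Let $F^j_S\le P^j_S$ be the projector onto the event that, in addition, the output qubit forms a Bell pair with the $j$th reference. Then $\|(P^j_S-F^j_S)\psi\|\to0$. For disjoint $S$ and $T$, the operator $F^j_S$ commutes with $P^j_T$, and $\|F^j_SF^j_T\|\le\frac12$. The vector $P^j_SP^j_T\psi$ is asymptotically fixed by both $F^j_S$ and $F^j_T$, so it tends to zero.

Pass to a subsequence along which the expectations of all words in the finitely many $P^j_S$ converge. After the GNS construction, we may assume that
$$P^j_SP^j_T\psi=0\quad\text{whenever }S\cap T=\emptyset.\tag{6.1}$$

Consider a partition of the parties into $m$ sets of size $m$. By Eq. 6.1, the sum of $P^j_S$ over its blocks acts on $\psi$ as a projector. The expectations of these $m$ sums total $m$. Hence, for each $j$, the vectors $f(S)=P^j_S\psi$ sum to $\psi$ over the blocks of every such partition.

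Fix $j$ and two parties $i\ne i'$. For an $(m-1)$-set $Y$ avoiding them, consider $f(Y\cup\{i\})-f(Y\cup\{i'\})$. Exchanging $i$ and $i'$ in a partition shows that this difference is the same for disjoint choices of $Y$. Since $m^2-2\ge3(m-1)$, any two choices are both disjoint from a third. So the difference is independent of $Y$. It follows that there are vectors $\chi^j_i$ with
$$P^j_S\psi=\sum_{i\in S}\chi^j_i,\qquad\sum_i\chi^j_i=\psi.$$

Choose a set $U$ of $m+1$ parties. Let $B_j$ be $|U|/m$ times the average of $P^j_S$ over $m$-sets $S\subseteq U$. Define $\tilde B_j$ in the same way for $U^c$. Every $B_j$ commutes with every $\tilde B_l$, and
$$B_j\psi=(\mathbb 1-\tilde B_j)\psi,\qquad B_j\tilde B_j\psi=0,\qquad\sum_jB_j=(1+\tfrac1m)\mathbb 1.$$
Thus $B_j^2\psi=B_j\psi$. Any word in the $B_l$ applied to $\psi$ can be replaced by a polynomial in the $\tilde B_l$. So the $B_j$ are projectors on the closed subspace that they generate from $\psi$. Restrict to this subspace and relabel so that $B_1\ne0$.

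Two projectors, not both zero, satisfy $\|P+P'\|=1+\|PP'\|$ [17]. Hence $\|B_1B_j\|\le1/m$ for $j\ne1$, and
$$\frac1m=\Big\|\sum_{j\ne1}B_1B_jB_1\Big\|\le\frac{m-1}{m^2}.$$
This is a contradiction. ∎

The last step is an instance of the known restrictions on sums of projectors that are scalar [18].

## 7. Concluding remarks

For $m\ge2$, we have shown that $m$-extendibility characterizes asymptotically faithful simulation with $\mathcal E_{1-1/m}$ exactly when $m=2$. Any antidegradable channel that simulates $\mathcal E_{1/2}$ is universal in the same sense. Amplitude damping with parameter $\frac12$ is an example, by dual-rail encoding. We leave three questions.

1. **Number of uses.** The induction in Sec. 8 produces enormous carriers. Can a fixed antidegradable channel be simulated with a number of uses polynomial in $1/\eta$?
2. **Dependence on $q$.** Taking $\mathcal N=\mathcal E_{1/2}$ and applying [3, 4] shows that $\eta\ge2q-1$ is necessary in Thm. 3.6. What is the best exponent between $\frac14$ and $1$?
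3. **More receivers.** Thm. 3.6 shows that transmission probability $\frac12$ suffices to simulate $\mathcal O_m$ asymptotically faithfully, and Thm. 6.1 shows that $1/m$ does not for $m\ge3$. Where is the threshold?

## 8. The encoding lemma

*Proof of Lem. 3.5.* We use induction on $N$, the case $N=0$ being trivial. Call an index $j<N$ *far* if $S_j\cap S_N=\emptyset$, and *near* otherwise.

**Reduction to a factor.** Write $\mathcal H=\bigoplus_iA_i\otimes C_i$ with $\mathcal A_N=\bigoplus_i\mathcal B(A_i)\otimes\mathbb 1$. Embed $\mathcal H$ in $A\otimes C$, where $A=\bigoplus_iA_i$ and $C=\bigoplus_iC_i$. Replace the algebras as follows:

- Replace $\mathcal A_N$ by $\mathcal B(A)\otimes\mathbb 1$.
- Elements of a far algebra have the form $\bigoplus_i\mathbb 1\otimes O_i$. Extend them to $\mathbb 1_A\otimes\bigoplus_iO_i$.
- Extend each near algebra by the scalars on $\mathcal H^\perp$.

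The original algebras are recoverable from the new ones with probability one. The required commutation relations persist: the far extension is a homomorphism, far algebras preserve $\mathcal H$, and near algebras are scalar on $\mathcal H^\perp$. So we may assume that $\mathcal H=A\otimes C$, that $\mathcal A_N=\mathcal B(A)\otimes\mathbb 1$, and that the far algebras act on $C$ alone.

**The encoding.** Let $L=sd_C+1$ with $s$ large. Let $\Pi^0$ project onto the $SU(d_C)$-invariant vectors in $C^{\otimes(L-1)}$, and let $n_0$ be its rank. Let $\Omega$ purify the state
$$(\mathbb 1_A/d_A)^{\otimes(L-1)}\otimes\Pi^0/n_0$$
of $L-1$ copies of $\mathcal H$, using an auxiliary system $D$. Define the isometry
$$W|\varphi\rangle=\frac1{\sqrt L}\sum_{i=1}^L|\varphi\rangle_i\otimes|\Omega\rangle_{[L]\setminus\{i\},\,D}\otimes|i\rangle^{\otimes S_N}.$$
Each carrier in $S_N$ receives a copy of the index $i$, and one of them also receives $D$. Encode the remaining system $\mathcal H^{\otimes L}$ by the inductive hypothesis, applied to the algebras $\mathcal A_j^{\otimes L}$ for $j<N$ with probability $t$. Append the resulting shares to the carriers.

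**Near algebras.** The set $S_j$ holds a copy of the index. The unital completely positive map $O\mapsto\sum_i|i\rangle\langle i|\otimes O^{(i)}$, where $O^{(i)}$ acts on copy $i$, compresses under $W$ to the identity map. Composing it with the inductive recovery of $\mathcal A_j^{\otimes L}$ recovers $\mathcal A_j$ with probability $t$.

**Far algebras.** Consider the unitaries $u=\mathbb 1_A\otimes v$ in $\mathcal A_j$ with $\det v=1$. They form a group that spans $\mathcal A_j$, and they satisfy $u^{\otimes L}W=Wu$. The span of the operators $u^{\otimes L}$ is a subalgebra of $\mathcal A_j^{\otimes L}$. Compression by $W$ is a $*$-homomorphism from this subalgebra onto $\mathcal A_j$. In finite dimensions, such a map has a $*$-homomorphic right inverse. Composing it with the inductive recovery again gives probability $t$.

**The last algebra.** Let the input be maximally entangled with a reference $R_AR_C$, and let $\Phi$ denote a maximally entangled projector. After $W$, the state of the reference and $\mathcal H^{\otimes L}$ is
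$$\rho=\frac1L\sum_i\frac{\Phi_{R_AA_i}\otimes\mathbb 1}{d_A^{L-1}}\otimes\frac{\Pi_i}{n_0},\qquad\Pi_i=\Phi_{R_CC_i}\otimes\Pi^0_{[L]\setminus\{i\}},$$
where $A_i$ and $C_i$ now denote the $i$th copies of $A$ and $C$. The carriers in $S_N$ hold a purification of $\rho$.

Let $\Pi$ project onto the vectors invariant under $\bar v\otimes v^{\otimes L}$ for all $v\in SU(d_C)$, and let $n_1$ be its rank. Then $\Pi_i\le\Pi$. By Schur–Weyl duality [19], the range of $\Pi$ is the irreducible representation of the symmetric group with diagram $(s+1,s,\dots,s)$. The range of $\Pi^0$ has diagram $(s,\dots,s)$. Both diagrams have $d_C$ rows. Schur's lemma and the hook length formula give
$$\frac1L\sum_i\frac{\Pi_i}{n_0}=\frac{\Pi}{n_1},\qquad\frac{n_1}{n_0}=\frac{d_C(sd_C+1)}{s+d_C}\le d_C^2.$$

Work on $R_A\otimes A^{\otimes L}\otimes\operatorname{ran}\Pi$, with normalized trace $\overline{\operatorname{tr}}$. Put $T=d_A^{L+1}n_1\rho$ and $Z_i=d_A^2\Phi_{R_AA_i}-\mathbb 1$. Then
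$$T-\mathbb 1=\frac{n_1}{Ln_0}\sum_iZ_i\otimes\Pi_i.$$
The $Z_i$ are orthogonal in the trace inner product, and each $Z_i^2$ has normalized trace $d_A^2-1$. Therefore
$$\overline{\operatorname{tr}}\,(T-\mathbb 1)^2=\frac{(d_A^2-1)n_1}{Ln_0}\le\frac{d_A^2d_C^2}{L}.$$

Fix $\beta\in(0,1)$, and let $J$ be the spectral projector of $T$ for eigenvalues below $1-\beta$. Then $\overline{\operatorname{tr}}\,J\le d_A^2d_C^2/(L\beta^2)$. Let $J'$ project onto the support of $\operatorname{tr}_{R_A}J$. The projector $\mathbb 1_{R_A}\otimes J'$ dominates $J$ and has at most $d_A^2$ times its rank. Hence $T\ge(1-\beta)\,\mathbb 1_{R_A}\otimes(\mathbb 1-J')$. Taking $\beta$ small and then $L$ large, we obtain
$$\rho\ge t\,\frac{\mathbb 1_{R_A}}{d_A}\otimes\zeta\tag{8.1}$$
for a state $\zeta$ supported on $A^{\otimes L}\otimes\operatorname{ran}\Pi$. Invariance of this support under $SU(d_C)$ implies $\zeta_{R_C}=\mathbb 1/d_C$.

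By Eq. 8.1, a contraction on the purifying carriers takes the purification of $\rho$ to $\sqrt t$ times a purification of $(\mathbb 1_{R_A}/d_A)\otimes\zeta$. Choose the latter so that $R_A$ is maximally entangled with an output system $A'$. After discarding everything but the reference and $A'$, we are left with
$$t\,\Phi_{R_AA'}\otimes\mathbb 1_{R_C}/d_C.$$
This is the Choi state of $t\operatorname{tr}_C$. Thus $\mathcal A_N$ is recoverable from $S_N$ with probability $t$, which completes the induction. ∎
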